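# The Memory–Pass–Sample Trade-off of Streaming k-Submodular Maximization under Sampling Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Streaming algorithms that maximize a $k$-submodular function subject to a size constraint $B$ are often run on objectives that can only be estimated by sampling. We determine, up to logarithmic factors, how many samples they need. Suppose that every query returns a fresh unbiased estimate with relative standard deviation at most $\sigma$. An algorithm makes $p$ passes over $n$ adversarially ordered elements, holds at most $m$ of them, and queries only what it holds. We prove that a constant-factor approximation takes
$$\tilde\Theta\Big(nk\,\sigma^2B\cdot\min\Big\{B,\Big\lceil \frac{n}{mp}\Big\rceil\Big\}\Big)$$
queries, provided that this quantity is at least $nk$, that $m$ exceeds $B$ by a polylogarithmic factor, and that $nk$ exceeds $B$ by a constant factor. Small memory therefore costs a full factor of $B$ in queries, even for monotone submodular functions and even with $n/(mB)$ passes. For monotone objectives, $\sigma\le1$, and memory between about $B$ and $n/B^2$, we also show that the best one-pass ratio with $\tilde O(nk)$ queries is $\tilde\Theta(1+\sqrt{\sigma B})$.

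## 1. Introduction

A $k$-submodular function assigns a value to each way of choosing elements of a ground set $V$ and giving each chosen element one of $k$ labels. The size-constrained maximization problem (**M$k$SC**) asks for the best choice of at most $B$ of the $n=|V|$ elements (Ohsaka & Yoshida, 2015). A label may be the topic that a seed user promotes, or the kind of sensor installed at a site. The case $k=1$ is submodular maximization under a cardinality constraint.

Nguyen & Thai (2020) added two practical restrictions: the elements arrive in a stream, and the objective is known only within a factor $1\pm\epsilon$. For $\epsilon$ bounded away from 1, their one-pass algorithms use $\tilde O(B)$ memory and $\tilde O(nk)$ queries and have ratio $O(1+\epsilon B)$. This is constant only when $\epsilon=O(1/B)$. In their main application, influence maximization, the error comes from sampling, and the cost of accuracy $\epsilon$ grows as $1/\epsilon^2$. A constant ratio thus multiplies the sampling cost by $B^2$.

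Is this price necessary, and is it due to the noise or to the stream? A query may contain $B$ elements, so one could hope to test many elements with each sample. The obstacle is that elements tested together can hide each other's value. We show that an algorithm overcomes this only by testing elements from distant parts of the stream together, which takes memory or passes. One factor of $B$ is due to the noise, and the other is due to the stream.

**Our Contribution.** We consider oracles whose answers are independent and unbiased, with relative standard deviation at most $\sigma$. Let
$$L=\min\{B,\lceil n/(mp)\rceil\}.$$

- We prove that every algorithm with a constant ratio $\rho$ needs $\Omega(nk\sigma^2BL)$ queries when $nk\ge32\rho B$ (Theorem 3). This holds for monotone objectives and every $k\ge1$. The algorithm may use infeasible queries, unlimited computation and unlimited memory for numbers.
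- We give two algorithms that use $\tilde O(nk(1+\sigma^2BL))$ queries when $m\ge B\,\mathrm{polylog}(nk)$. GSTREAM makes one pass (Theorem 1), and PSTREAM handles every $p\ge\mathrm{polylog}(nk)$ (Theorem 2). Their ratios are arbitrarily close to those in the table. For $k\ge2$, GSTREAM matches the ratios that Nguyen & Thai obtain with an exact oracle.
- For monotone objectives, $\sigma\le1$ and small memory, we find the best one-pass ratio for every query budget of at least $nk$, up to logarithmic factors (Theorem 4). With $\tilde O(nk)$ queries it is $\tilde\Theta(1+\sqrt{\sigma B})$.

| | $k=1$, monotone | $k\ge2$, monotone | $k\ge2$, non-monotone |
|---|---|---|---|
| GSTREAM | $2$ | $3$ | $4$ |
| PSTREAM | $e/(e-1)$ | $2$ | $3$ |

The algorithms rely on unbiasedness, so they do not apply to an arbitrary $(1\pm\epsilon)$-estimate. Their logarithmic factors are large, and we report no experiments.

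**Organization.** Section 2 gives the model and related work. Sections 3 and 4 present the two algorithms. Section 5 proves the lower bound and derives the tight results, and Section 6 concludes.

## 2. Preliminaries

### 2.1. Problem Definition

A **$k$-set** is a map $\mathbf x:V\to\{0,1,\dots,k\}$, where $0$ means unselected. Let $supp(\mathbf x)$ be its set of selected elements and $|\mathbf x|$ their number. It is **feasible** if $|\mathbf x|\le B$, where $1\le B\le n$. We write $\mathbf x\sqsubseteq\mathbf y$ if $\mathbf y$ agrees with $\mathbf x$ on $supp(\mathbf x)$, and $\mathbf x\sqcup\mathbf y$ for the union of $k$-sets with disjoint supports. The **pair** $\langle e,i\rangle$ selects only $e$, with label $i$. For $e\notin supp(\mathbf x)$, its **gain** is $\Delta_{e,i}f(\mathbf x)=f(\mathbf x\sqcup\langle e,i\rangle)-f(\mathbf x)$.

By Ward & Živný (2016), $f$ is **$k$-submodular** iff
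$$\Delta_{e,i}f(\mathbf x)\ge\Delta_{e,i}f(\mathbf y)\quad\text{for }\mathbf x\sqsubseteq\mathbf y,\ e\notin supp(\mathbf y),\tag{1}$$
$$\Delta_{e,i}f(\mathbf x)+\Delta_{e,j}f(\mathbf x)\ge0\quad\text{for }i\ne j,\ e\notin supp(\mathbf x).\tag{2}$$
It is **monotone** if all gains are nonnegative. We assume that $f\ge0$, that $f(\mathbf 0)=0$, and that $f$ is monotone if $k=1$. Let $\mathbf o$ be an optimal feasible $k$-set, with $f(\mathbf o)>0$. Set $\chi=0$ if $k=1$, $\chi=1$ if $k\ge2$ and $f$ is monotone, and $\chi=2$ otherwise.

**Definition 1.** A **$\sigma$-sampling oracle** answers each query $\mathbf x$ with an independent draw from a distribution that depends only on $\mathbf x$, has mean $f(\mathbf x)$, and has variance at most $\sigma^2f(\mathbf x)^2$.

The influence estimator in Appendix E of Nguyen & Thai (2020), run with their parameters and fresh samples, is such an oracle with $\sigma\le\epsilon$.

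**Definition 2.** An algorithm with **$p$ passes and memory $m$** knows $n,k,B,\sigma$ and $\chi$. It reads $V$ at most $p$ times in a fixed adversarial order. It can pick up an element only when that element arrives, holds at most $m$ elements at a time, and can query only $k$-sets of held elements. It has **ratio $\rho$** if its output $\mathbf s$ is feasible and $\mathrm E[f(\mathbf s)]\ge f(\mathbf o)/\rho$ for every objective, order and $\sigma$-sampling oracle.

Our algorithms store $\tilde O(mk)$ numbers besides the elements. They take a parameter $0<\delta\le1/20$ and use
$$\ell=\lceil c\,\delta^{-2}\ln^2(nk/\delta)\rceil,$$
where $c$ is a large absolute constant. The notation $\tilde O$ hides powers of $\ell$.

We write **w.h.p.** when the failure probability, given the past, is at most $(nk\ell/\delta)^{O(1)}e^{-\Omega(\delta^2\ell)}$. Each proof uses $(nk\ell/\delta)^{O(1)}$ such events, whatever $\sigma$ is, so all of them hold with probability at least $1-\delta$.

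Means are estimated by the median of $\ell$ block averages. By the Chebyshev and Hoeffding inequalities, $O(\ell(1+\nu/\xi^2))$ samples of variance at most $\nu$ give accuracy $\xi$ with probability $1-e^{-\ell/8}$.

### 2.2. Related Work

**Maximizing $k$-submodular functions.** With exact values, Greedy has ratio 2 for monotone M$k$SC (Ohsaka & Yoshida, 2015). This is optimal for polynomially many queries as $k\to\infty$ (Iwata et al., 2016). Chen et al. (2026) obtain ratio 2 offline without monotonicity, which is better than the non-monotone ratio of PSTREAM.

**Noisy function optimization.** Persistent errors are studied by Horel & Singer (2016), Hassidim & Singer (2017) and Zheng et al. (2021). For independent noise, Singla et al. (2016) and Chen et al. (2023) estimate gains one at a time. In our model, the threshold algorithm of the latter has worst-case cost of order $n\sigma^2B^2$, up to logarithms. Tajdini et al. (2024) prove regret bounds with no memory restriction. Pasteris et al. (2024) use one evaluation of a random set to estimate many gradient coordinates, for a subclass of submodular functions. Our Lemma 1 rests on the same idea.

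**Streaming optimization.** With exact values, the optimal small-memory one-pass ratio for $k=1$ is 2 (Badanidiyuru et al., 2014; Feldman et al., 2020). Ene & Nguyen (2022) and Spaeh et al. (2025) treat $k$-submodular objectives under per-label constraints. Our memory model is that of streaming bandits. There, a nearly best arm can be found with very little memory at the offline sample cost (Assadi & Wang, 2020), while lower bounds are known for regret and for exact identification (Agarwal et al., 2022; Assadi & Wang, 2024). We know of no earlier memory–sample trade-off for submodular maximization.

We borrow decreasing thresholds from Badanidiyuru & Vondrák (2014), the add-or-filter step from Balkanski & Singer (2018) and Fahrbach et al. (2019), and sample-and-prune from Kumar et al. (2015). The exchange argument follows Ohsaka & Yoshida (2015) and Nguyen & Thai (2020).

## 3. GSTREAM Algorithm

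GSTREAM cuts the stream into chunks and tests the elements of a chunk in random groups. A valuable element may fail a test because its group hides it. The algorithm then adds a somewhat larger random group to its solution, after which that element really does have a small gain. These additions waste budget in every chunk, so fewer chunks allow larger groups.

### 3.1. GSTREAM with known $f(\mathbf o)$

**Description.** A **run** receives a guess $v$, which is **correct** if $(1-\delta)f(\mathbf o)\le v\le f(\mathbf o)$. It also has an integer $C\ge1$ and a lowest threshold $\tau\in[\delta v/B,\,v]$. Put
$$\lambda=\frac{v}{C\ell^7},\qquad \Gamma=1+\frac{\sigma^2v^2}{\tau\max\{\tau,\lambda\}}=\tilde O\big(1+\sigma^2B\min\{B,C\}\big).$$
The **thresholds** are the numbers $\tau(1-\delta)^{-j}$, $j\ge0$, up to the first one that is at least $2v$. There are at most $\ell$ of them. At threshold $\theta$ the group size is $q=\lambda/\theta$, and
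$$2\ell^2q\le\delta B,\qquad q\le B/\ell^6.\tag{3}$$

The run grows a $k$-set $\mathbf s$ from $\mathbf 0$, and **halts** as soon as $|\mathbf s|>(1-\delta)B$. Each addition or query extends $\mathbf s$ by one element or by at most $2\ell^2q$ elements, so everything stays feasible. An element added at threshold $\theta$ is **charged** $\theta$, and $\Phi$ denotes the total charge.

An element is **$\theta$-light** if it is selected or if all its gains at $\mathbf s$ are at most $\theta$. By (1), it stays light as $\mathbf s$ grows. By (2), or by monotonicity, all gains of an unselected $\theta$-light element at any $\mathbf y\sqsupseteq\mathbf s$ lie in $[-\theta,\theta]$. If $v$ is correct, every element is light at the top threshold.

Let $W$ be a set of unselected elements with nonempty label sets $K_e\subseteq[k]$. In the random group $\mathbf R(\pi)$, each $e\in W$ is independently selected with probability $\pi$ and given a uniform label from $K_e$. Writing $\mathbf R_{-e}$ for the group without $e$, define
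$$\mu_{e,i}=\mathrm E\big[\Delta_{e,i}f(\mathbf s\sqcup\mathbf R(\pi)_{-e})\big].$$

**Lemma 1.** Let $v$ be correct, $W$ be $\theta$-light, $q\ge\ell$, $\pi\le1/2$, $\pi|W|\le2q$ and $q/\pi=\tilde O(n)$. A procedure with $\tilde O(kq\Gamma/\pi)$ queries estimates all $\mu_{e,i}$, for $e\in W$ and $i\in K_e$, within $\theta/\ell$ w.h.p.

**Lemma 2.** Let $W$ be $\theta$-light, $\ell^2\pi\le1$ and $0\le t\le\theta$. If $\mu_{e,i}\le t-\theta/\ell$, then w.h.p., after a fresh draw of $\mathbf R(\ell^2\pi)$ is added to $\mathbf s$, either $e$ is selected or $\Delta_{e,i}f(\mathbf s)\le t$.

Alg. 1 combines the two lemmas.

**Algorithm 1** SWEEP$(U,\theta)$

```
q = λ/θ
if q < ℓ then
    for each e in U \ supp(s) do
        estimate all k gains of e within δθ
        if the best estimate is ≥ (1−3δ)θ then add that pair   [gain step]
    return
K_e = [k] for all e in U
while W = {e ∈ U \ supp(s) : K_e ≠ ∅} is nonempty do
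    if |W| ≤ ℓ²q then add all of W with label 1; return        [cover step]
    π = q/|W|; draw r from R(π)
    estimate f(s ⊔ r) − f(s) within δλ
    if the estimate is ≥ (1−9δ)λ then add r                    [gain step]
    else
        estimate all μ_{e,i} by Lemma 1
        add a fresh draw of R(ℓ²π)                             [cover step]
        delete i from K_e if the estimate of μ_{e,i} is < (1−4δ)θ
```

The run **aborts**, keeping its current $\mathbf s$, in three cases: $|\mathbf r|\notin[1,(1+\delta)q]$; a cover draw has more than $2\ell^2q$ elements; or a call is about to exceed $\ell$ cover steps. Each cover step is therefore charged at most $2\ell^2\lambda$.

**Lemma 3.** SWEEP always makes $\tilde O(k|U|\Gamma)$ queries. If $v$ is correct and $U$ is $\theta$-light, then w.h.p. the following hold:

1. The run does not abort.
2. Every gain step increases $f(\mathbf s)$ by at least $1-11\delta$ times its charge.
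3. Unless the run halts, $U$ is $(1-2\delta)\theta$-light on return.

Assume $B\ell^2\le m\le n\ell^2$, ignoring any further memory, and put $m_0=\lfloor m/\ell\rfloor\ge B\ell$.

**Algorithm 2** GSTREAM with known $f(\mathbf o)$

```
C = ⌈n/m₀⌉;  τ = v/((χ+2)B);  s = 0
for each chunk U of m₀ consecutive elements (the last may be shorter) do
    for each threshold θ, in decreasing order, do SWEEP(U, θ)
return s
```

**Proposition 1.** If $v$ is correct, then w.h.p. Alg. 2 returns $\mathbf s$ with $f(\mathbf s)\ge\big(\frac1{\chi+2}-O(\delta)\big)f(\mathbf o)$.

*Proof.* By Lemma 3, an element is $\theta$-light whenever it is charged $\theta$. The next two claims hold for any run with this property whose gain steps satisfy Lemma 3. They are proved in Appendix B.

**Claim 1.** $f(\mathbf s)\le\Phi$. If the cover steps are charged at most $\delta v$ in total, then $f(\mathbf s)\ge(1-11\delta)\Phi-2\delta v$.

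**Claim 2.** Suppose that all of $V$ is $\theta$-light and every charge so far is at least $\theta$. Then $f(\mathbf o)\le(\chi+1)\Phi+B\theta$. If $\chi\ge1$, the term $B\theta$ can be replaced by $(B-|\mathbf s|)\theta$.

There are at most $C\ell$ calls to SWEEP, so the cover steps are charged at most $2C\ell^4\lambda\le\delta v$. If the run halts, then $\Phi\ge\tau|\mathbf s|\ge(1-\delta)v/(\chi+2)$. Otherwise $V$ ends $\tau$-light, and Claim 2 gives $(\chi+1)\Phi\ge v-B\tau$, that is, $\Phi\ge v/(\chi+2)$. Claim 1 finishes the proof. □

### 3.2. GSTREAM without known $f(\mathbf o)$

We use the lazy guessing of Badanidiyuru et al. (2014). After reading a chunk, GSTREAM estimates each of its values $f(\langle e,i\rangle)$ within a factor $1\pm\frac12$. Let $M$ be the largest estimate so far. The algorithm keeps one run for each integer power $v$ of $1-\delta$ in $[M/2,\,8BM]$, starting and discarding runs as $M$ grows. All live runs then process the chunk. At the end, it estimates their values within a factor $1\pm\delta$ and returns the best.

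**Theorem 1.** Let $m\ge B\ell^2$. GSTREAM makes one pass with memory $m$ and uses
$$\tilde O\big(nk(1+\sigma^2B\min\{B,\lceil n/m\rceil\})\big)$$
queries, all feasible. With probability at least $1-\delta$, its output satisfies $f(\mathbf s)\ge\big(\frac1{\chi+2}-O(\delta)\big)f(\mathbf o)$.

*Proof.* At most $\ell$ runs are live at once, so at most $m_0+B\ell\le m$ elements are held. The query bound of Lemma 3 also holds for incorrect guesses, so a chunk $U$ costs $\tilde O(k|U|\Gamma)$. The remaining estimates cost $\tilde O(nk(1+\sigma^2))$.

Fix a correct power $v$ of $1-\delta$. Since $M/2\le\frac34f(\mathbf o)\le v$, its run is never discarded. Some pair has value at least $f(\mathbf o)/B$, so the run is eventually started. Every pair in a chunk that it missed has value at most $2M<v/(4B)\le\tau$, where $M$ is taken at that time. The missed elements are therefore $\tau$-light, and the proof of Proposition 1 applies. □

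## 4. PSTREAM Algorithm

PSTREAM uses its passes to treat a window of about $mp$ elements as one chunk. Sweeping a different part of the window in each pass would waste budget in every pass. Instead, PSTREAM tests random samples of the window and lets many passes share one cover step.

**Description.** Let $p\ge\ell^4$ and
$$p_0=\min\{\lfloor p/\ell^4\rfloor,\lceil n/m_0\rceil\},\qquad w=m_0p_0,\qquad C=\lceil n/w\rceil,\qquad\tau=\delta v/B.$$
The stream is cut into $C$ **windows** of at most $w$ consecutive elements. A first pass computes $M$. The guesses of Section 3.2 are then run one after another, and the best result is chosen as before.

A run has one **stage** for each threshold $\theta$, in decreasing order. If $q<\ell$, the stage is one pass that calls SWEEP$(\{e\},\theta)$ on every arrival. Otherwise it is Alg. 3, with
$$\pi=q/w,\qquad g=\lceil m_0/q\rceil,\qquad\alpha=1-(1-\pi)^g,\qquad t_r=(1-2\delta)\theta+4r\theta/\ell,$$
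and $r^*=\lceil\log_2(\ell p_0)\rceil$. A **sample** of a window contains each of its unselected elements independently with probability $\alpha$. Outside SWEEP, all label sets are $[k]$.

**Algorithm 3** One stage of PSTREAM

```
in one pass, for each window: draw a sample Y; SWEEP(Y, θ)       [epoch 0]
for r = 1, ..., r* do                                            [epoch r]
    H = ∅
    in each of 2^r passes, for each window do
        draw a sample Y
        apply Lemma 1 to Y with selection probability π/α
        put into H each e ∈ Y with some estimate > t_{r−1} + θ/ℓ
    in one pass, for each window do
        add a draw of R(ℓ²π) on its unselected elements          [cover step]
    SWEEP(H, θ)
```

The run also aborts if $|Y|>2\alpha w$, if $|H|>4B\ell$, or if a cover draw has more than $2\ell^2q$ elements.

**Lemma 4.** A stage always makes at most $5\ell p_0$ passes and $\tilde O(nk\Gamma)$ queries, and holds at most $10m_0$ elements. If $v$ is correct and $V$ is $\theta$-light, then w.h.p. the stage does not abort and, unless the run halts, leaves $V$ $(1-\delta)\theta$-light.

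**Theorem 2.** Let $m\ge B\ell^2$ and $p\ge\ell^4$. PSTREAM makes at most $p$ passes with memory $m$ and uses $\tilde O(nk(1+\sigma^2BL))$ queries, all feasible. With probability at least $1-\delta$, its output satisfies $f(\mathbf s)\ge(1-1/e-O(\delta))f(\mathbf o)$ if $k=1$, and $f(\mathbf s)\ge\big(\frac1{\chi+1}-O(\delta)\big)f(\mathbf o)$ if $k\ge2$.

*Proof.* There are at most $\ell$ guesses, each with at most $\ell$ stages. By Lemma 4, the algorithm makes at most $1+5\ell^3p_0\le p$ passes and holds at most $10m_0+B\ell\le m$ elements. The query bound follows from $C=\tilde O(\lceil n/(mp)\rceil)$.

Consider a correct guess. A stage has at most $(C+r^*)\ell+Cr^*\le2C\ell^2$ cover steps. All cover steps together are thus charged at most $4C\ell^5\lambda\le\delta v$. By Claim 1, it suffices to bound $\Phi$ from below. By Lemma 4, all of $V$ is $\theta$-light throughout stage $\theta$, so Claim 2 applies before and after each added element.

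If the run completes all stages, then $f(\mathbf o)\le(\chi+1)\Phi+\delta v$. Suppose instead that it halts in stage $\theta$.

For $\chi\ge1$, we have $(B-|\mathbf s|)\theta\le\delta B\theta\le\delta\Phi/(1-\delta)$. Hence $f(\mathbf o)\le(\chi+1+2\delta)\Phi$.

For $\chi=0$, each element is charged at least $(f(\mathbf o)-\Phi)/B$, where $\Phi$ is the charge before it. At the end, therefore, $f(\mathbf o)-\Phi\le(1-1/B)^{|\mathbf s|}f(\mathbf o)\le e^{-(1-\delta)}f(\mathbf o)$. □

## 5. Lower Bound

### 5.1. Number of queries for a given ratio

**Theorem 3.** Let $\sigma>0$, $\rho\ge1$, $nk\ge32\rho B$ and $d=\lceil32\rho\,mpB/n\rceil$. Suppose that an algorithm with $p$ passes and memory $m$ has ratio $\rho$ on monotone objectives. Then on some instance its expected number of queries is
$$\Omega\Big(nk\,\sigma^2\max\Big\{\frac{B}{\rho^3},\ \frac{B^2}{\rho^4d}\Big\}\Big).$$
This holds even if queries may be infeasible and the output may contain elements that are no longer held.

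*Proof.* Cut the stream into $B$ consecutive **blocks** $X_1,\dots,X_B$, each of size at least $\lfloor n/B\rfloor\ge n/(2B)$. Independently for each $b$, set $z_b=\bot$ with probability $1/2$. Otherwise let $z_b$ be a uniform pair in $X_b\times[k]$, called a **needle**.

For a $k$-set $\mathbf x$, let $u_b=|supp(\mathbf x)\cap X_b|$, and let $y_b\in\{0,1\}$ indicate that $\mathbf x$ contains the needle $z_b$. With $h=\lceil16\rho\rceil$ and $D=B/h$, define
$$A(\mathbf x)=\sum_b\min\{u_b,h\},\qquad P_z(\mathbf x)=\sum_b\min\Big\{1,\ y_b+\frac{u_b}h\Big\},$$
$$f_z=\min\{A,\ D+P_z\}.$$
Thus any $h$ elements of a block hide its needle, and no needle affects a query of value below $D$. The oracle returns a Gamma variable with shape $1/\sigma^2$ and mean $f_z(\mathbf x)$, or $0$ if $\mathbf x=\mathbf 0$. Its variance is $\sigma^2f_z(\mathbf x)^2$.

**Claim 3.** $f_z$ is monotone and $k$-submodular, and $f_z(\mathbf 0)=0$.

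To see this, fix a pair in block $b$, and let $a_1$ and $a_2$ be its gains for $A$ and $P_z$. Both are nonnegative and nonincreasing in $\mathbf x$. If $u_b<h$ then $a_1=1\ge a_2$, and otherwise both vanish. Hence $G=A-P_z$ is nondecreasing. Since $f_z=P_z+\min\{G,D\}$, the gain for $f_z$ equals
$$\min\{a_1,\ a_2+(D-G(\mathbf x))^+\}.$$
This is nonnegative and nonincreasing in $\mathbf x$, which proves (1), (2) and the claim.

The $k$-set of all needles is feasible, and its value is its size. So $\mathrm E[f_z(\mathbf o)]\ge B/2$. Every feasible $\mathbf x$ has $f_z(\mathbf x)\le2B/h+\sum_by_b\le B/(8\rho)+\sum_by_b$. An algorithm with ratio $\rho$ must therefore satisfy
$$\mathrm E[\text{number of needles in the output}]\ge\frac{3B}{8\rho}.\tag{4}$$

*Information in one query.* Let $N(\mathbf x)=\sum_{b:\,u_b<h}u_b$. For a pair $a$ in block $b$, define
$$\kappa_a(\mathbf x)=\frac{\mathbb 1[a\sqsubseteq\mathbf x,\ u_b<h]}{2\sigma^2\,(D+N(\mathbf x)/h)^2}.$$

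**Claim 4.** Let $z_b=\bot$, and let $z'$ be $z$ with $z'_b=a$. The Kullback–Leibler divergence of the answer to $\mathbf x$ under $z$ from the answer under $z'$ is at most $\kappa_a(\mathbf x)$.

Indeed, $0\le f_{z'}(\mathbf x)-f_z(\mathbf x)\le1$. The difference vanishes unless $a\sqsubseteq\mathbf x$, $u_b<h$ and $f_z(\mathbf x)=D+P_z(\mathbf x)\ge D+N(\mathbf x)/h$. For Gamma laws with shape $1/\sigma^2$ and means $\mu$ and $(1+x)\mu$, where $x\ge0$, the divergence is $\sigma^{-2}\big(\ln(1+x)-\frac x{1+x}\big)\le\frac{x^2}{2\sigma^2}$. This proves the claim.

*Effect of memory.* Divide the execution into $pB$ **periods**, one for each block in each pass. An element becomes **old** when it is held at the end of a period for the $d$-th time. Until then it is **young**. At most $mpB/d$ elements ever become old.

A young element that is currently held arrived in one of the last $d$ periods. The young elements of a query therefore lie in at most $d$ blocks. At most $\min\{dh,N(\mathbf x)\}$ of them lie in blocks with $u_b<h$. Since $(D+N/h)^2\ge\max\{D^2,\,4DN/h\}$, every query satisfies
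$$\sum_{a\text{ young}}\kappa_a(\mathbf x)\le\kappa:=\frac1{2\sigma^2}\min\Big\{\frac{dh^3}{B^2},\ \frac{h^2}{4B}\Big\}.\tag{5}$$

*Change of measure.* For $a=\langle e,i\rangle$ in block $b$, let $\mathcal G_a$ be the event that $e$ becomes old or $a$ is in the output. Let $Q_a$ be $\mathbb 1[\mathcal G_a]$ plus the sum of $\kappa_a(\mathbf x)$ over the queries made while $e$ is young. Let $T$ be the expected number of queries under the random $z$. We may assume $T<\infty$.

Fix the algorithm's coins and all $z_{b'}$ with $b'\ne b$. Stop the execution when $e$ becomes old or the algorithm ends. The stopped transcript determines $\mathcal G_a$. Let $\mathbb P_\bot$ and $\mathbb P_a$ be its laws for $z_b=\bot$ and $z_b=a$.

By the chain rule for stopped adaptive experiments (see Kaufmann et al., 2016), $\mathrm{KL}(\mathbb P_\bot\|\mathbb P_a)$ is the $\mathbb P_\bot$-expectation of the sum of the divergences of the queries made. The squared Hellinger distance is at most the divergence, so
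$$\Big(\sqrt{\mathbb P_a(\mathcal G_a)}-\sqrt{\mathbb P_\bot(\mathcal G_a)}\Big)^2\le\mathrm{KL}(\mathbb P_\bot\|\mathbb P_a).$$
Thus $\mathbb P_a(\mathcal G_a)\le2\mathbb P_\bot(\mathcal G_a)+2\,\mathrm{KL}(\mathbb P_\bot\|\mathbb P_a)$. Apply Claim 4, average over what was fixed, and use $\Pr[z_b=\bot]=1/2$:
$$\Pr[a\text{ is in the output}\mid z_b=a]\le2\,\mathrm E[Q_a\mid z_b=\bot]\le4\,\mathrm E[Q_a].$$

Each pair is a needle with probability at most $B/(nk)$. Summing over $a$ and using (5) gives
$$\mathrm E[\text{number of needles in the output}]\le\frac{4B}{nk}\Big(B+\frac{k\,mpB}{d}+T\kappa\Big)\le\frac{2B}{8\rho}+\frac{4BT\kappa}{nk}.$$
With (4), we get $T\ge nk/(32\rho\kappa)$. The theorem follows because $h\le17\rho$. □

**Corollary 1.** Fix a constant $\rho>\chi+2$ and a sufficiently small constant $\delta$. If $m\ge B\ell^2$, $nk\ge32\rho B$ and $\sigma^2BL\ge1$, then the optimal expected number of queries for ratio $\rho$ with $p$ passes and memory $m$ is $\tilde\Theta(nk\sigma^2BL)$.

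*Proof.* For constant $\rho$ we have $d=O(1+mpB/n)$, so $\max\{B,B^2/d\}=\Omega(BL)$. For the upper bound, use Theorem 2 if $p\ge\ell^4$ and Theorem 1 otherwise. □

For example, take $k=1$, constant $\sigma$ and $B=\sqrt n$. Memory $\tilde O(B)$ with polylogarithmically many passes requires $\tilde\Omega(n^2)$ queries, whereas $\tilde O(n^{3/2})$ suffice with unrestricted memory.

### 5.2. Ratio for a given number of queries

In the small-memory setting of Nguyen & Thai, the dependence on $\rho$ in Theorem 3 is also tight.

**Theorem 4.** Consider monotone objectives, with $0<\sigma\le1$, $t\ge1$ and $cB\ln(2B)\le m\le n/(32B^2)$. Let $\rho^*=1+(\sigma^2B^2/t)^{1/4}$. Every one-pass algorithm with memory $m$ and at most $tnk$ expected queries has ratio $\Omega(\rho^*)$. Some one-pass algorithm with memory $m$ and $\tilde O(tnk)$ expected queries has ratio $O(\rho^*)$.

*Proof.* Since $\rho^*\le2B$, the lower bound need only be shown for ratios $\rho\le B$. Theorem 3 then applies with $d=1$ and gives $t=\Omega(\sigma^2B^2/\rho^4)$. For the upper bound, apply Proposition 2 of Appendix D with $\rho=\lceil(\sigma^2B^2/t)^{1/4}\rceil$. This choice satisfies $\rho\le B$ and $B\rho^2\le4B^2\le n$. □

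## 6. Conclusion

Under independent unbiased noise, memory and passes affect the query cost of a constant-factor approximation only through their product, up to logarithmic factors and within the range of Corollary 1. The cost falls from $nk\sigma^2B^2$ to $nk\sigma^2B$ as $mp$ grows from $n/B$ to $n$. The lower bound uses an adversarial order and black-box access. It does not cover random orders, or algorithms that inspect the samples behind an estimate. The exact dependence on a growing ratio $\rho$ at intermediate memory remains open.

## A. Organization of the Appendix

Appendix B proves the lemmas and claims of Section 3. Appendix C proves Lemma 4. Appendix D gives the algorithm behind Theorem 4.

## B. GSTREAM Algorithm

We first bound the fluctuations of a group. Let $W$ be $\theta$-light, and reveal $\mathbf R=\mathbf R(\pi)$ one element at a time. Given the past, the conditional means of $f(\mathbf s\sqcup\mathbf R)$ for $\mathbf R(e)=i$ and for $\mathbf R(e)=0$ differ by an average of gains, hence by at most $\theta$. The Doob martingale thus has increments bounded by $2\theta$, each with conditional variance at most $\pi\theta^2$. It follows that
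$$\mathrm{Var}\,f(\mathbf s\sqcup\mathbf R)\le\pi|W|\theta^2,\tag{6}$$
and the same bound holds conditionally on any one coordinate of $\mathbf R$.

For a martingale with increments at most $b$ in absolute value and total conditional variance at most $\nu$, Freedman's (1975) inequality bounds the probability of a one-sided deviation $x$ by $\exp(-x^2/(2\nu+2bx/3))$. If $\pi|W|=q$, this gives
$$\Pr\big[f(\mathbf s\sqcup\mathbf R)<\mathrm E f(\mathbf s\sqcup\mathbf R)-\delta q\theta\big]\le e^{-\delta^2q/4}.\tag{7}$$

**Proof of Lemma 1.** Draw $\lceil100kq\ell^3/\pi\rceil$ independent groups. Abort if one has more than $4q$ elements, which w.h.p. does not happen. For each group $\mathbf R$, let $F$ be the average of $1+\lfloor4\sigma^2v^2/(\lambda\theta)\rfloor$ answers to $\mathbf s\sqcup\mathbf R$. This number is $O(\Gamma)$ because $\lambda\ge\theta\ge\tau$.

Feasible $k$-sets have value at most $2v$, so $\mathrm{Var}(F\mid\mathbf R)\le\lambda\theta=q\theta^2$. For the analysis, set $F=f(\mathbf s\sqcup\mathbf R)$ on oversized groups. This changes nothing unless the procedure aborts. By (6), $\mathrm{Var}(F\mid\mathbf R(e)=i)\le3q\theta^2$ for each $i\in K_e\cup\{0\}$. Since the coordinates are independent,
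$$\mu_{e,i}=\mathrm E[F\mid\mathbf R(e)=i]-\mathrm E[F\mid\mathbf R(e)=0].$$

Each event $\mathbf R(e)=i$ has probability at least $\pi/k$, so w.h.p. it occurs at least $\ell\lceil48q\ell^2\rceil$ times. Given the draws in which it occurs, the corresponding values of $F$ are independent and have the conditional law. A block of $\lceil48q\ell^2\rceil$ of them has an average within $\theta/(2\ell)$ of its mean with probability at least $3/4$. The median of $\ell$ blocks is therefore this accurate w.h.p. Subtracting two such medians proves the lemma. □

**Proof of Lemma 2.** We need a labelled version of an inequality of Bollobás & Thomason (1987). If a family $\mathcal U$ of $k$-sets is closed upward under $\sqsubseteq$, and $j$ is a positive integer with $j\pi\le1$, then
$$\Pr[\mathbf R(j\pi)\notin\mathcal U]\le\Pr[\mathbf R(\pi)\notin\mathcal U]^j.\tag{8}$$

Independent groups may give one element different labels, so we work with label sets. Call a collection $(S_e)_e$ of label sets *good* if some $\mathbf x\in\mathcal U$ has $\mathbf x(e)\in S_e$ for all $e\in supp(\mathbf x)$. The coordinatewise union of $j$ independent copies of $\mathbf R(\pi)$ is good whenever one copy lies in $\mathcal U$. A single $k$-set is good iff it lies in $\mathcal U$.

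Replace the coordinates of the union, one at a time, by those of an independent $\mathbf R(j\pi)$. With the other coordinates fixed, either the collection is good for every $S_e$, or it is good exactly when $S_e$ meets some fixed $I\subseteq[k]$. Put $\psi=\pi|I\cap K_e|/|K_e|$. The union meets $I$ with probability $1-(1-\psi)^j$, and its replacement does so with probability $j\psi$, which is no smaller. This proves (8).

Now let $\mathcal U$ consist of the $k$-sets $\mathbf x$ on $W\setminus\{e\}$ with $\Delta_{e,i}f(\mathbf s\sqcup\mathbf x)\le t$. It is closed upward by (1). Let $\beta=\Pr[\mathbf R(\pi)_{-e}\in\mathcal U]$. Then
$$t-\theta/\ell\ge\mu_{e,i}\ge(1-\beta)t-\beta\theta\ge t-2\beta\theta.$$
So $\beta\ge1/(2\ell)$, and (8) with $j=\ell^2$ bounds the failure probability by $e^{-\ell/2}$. □

**Proof of Lemma 3.** Suppose first that $q<\ell$. Then $\theta^2\ge\tau\max\{\tau,\lambda\}/\ell$, so each estimate costs $\tilde O(\Gamma)$. An added pair gains at least $(1-4\delta)\theta$, and a rejected element is $(1-2\delta)\theta$-light.

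Now let $q\ge\ell$. There are at most $|U|$ gain steps and $\ell$ cover steps. Testing $\mathbf r$ costs $\tilde O(1+\sigma^2v^2/\lambda^2)=\tilde O(\Gamma)$, and each use of Lemma 1 costs $\tilde O(k|U|\Gamma)$. All sample sizes are computed from the variance bound $4\sigma^2v^2$, so the query bound holds whether or not $v$ is correct.

Assume that $v$ is correct and $U$ is $\theta$-light. By Chernoff bounds, w.h.p. no size check fails. A gain step gains at least $(1-10\delta)\lambda$ and is charged at most $(1+\delta)\lambda$, which proves item 2. A deleted pair has $\mu_{e,i}\le(1-2\delta)\theta-\theta/\ell$. By Lemma 2, after that cover step its element is selected or its gain is at most $(1-2\delta)\theta$. This proves item 3.

It remains to count the cover steps. Give the pair $\langle e,i\rangle$, for $e\in W$ and $i\in K_e$, weight $\pi/|K_e|$. The weights sum to $q$. Call the pair *weak* if $\mu_{e,i}<(1-5\delta)\theta$. If the weak pairs have weight at most $\delta q$, then telescoping and (1) give
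$$\mathrm E[f(\mathbf s\sqcup\mathbf r)]-f(\mathbf s)\ge\sum_{e,i}\frac{\pi}{|K_e|}\mu_{e,i}\ge\big((1-\delta)(1-5\delta)-\delta\big)q\theta\ge(1-7\delta)\lambda.$$
By (7), the iteration is then w.h.p. a gain step.

So in every cover step of the else-branch, the weak pairs have weight above $\delta q$, and all of them are deleted. Consider $\Psi=\sum_{e\in W}(1+\ln|K_e|)$, which never increases. Deleting a fraction $\phi$ of $K_e$ lowers $\Psi$ by at least $\phi$. Such a cover step therefore lowers $\Psi$ by at least $\delta|W|\ge\delta\Psi/(1+\ln k)$. Since $1\le\Psi\le nk$ while $W\neq\emptyset$, there are at most $\delta^{-1}(1+\ln k)\ln(nk)+2\le\ell$ cover steps. This proves item 1. □

**Proof of Claim 1.** Add the elements one at a time. An element charged $\theta$ changes $f$ by an amount in $[-\theta,\theta]$, so $f(\mathbf s)\le\Phi$. If the cover steps are charged $\Phi_c$ in total, then $f(\mathbf s)\ge(1-11\delta)(\Phi-\Phi_c)-\Phi_c$. □

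**Proof of Claim 2.** If $\chi=0$, monotonicity and (1) give $f(\mathbf o)\le f(\mathbf s)+B\theta\le\Phi+B\theta$.

Let $\chi\ge1$. List the added pairs as $\langle e_j,i_j\rangle$, with charges $\theta_j\ge\theta$. Let $\mathbf o^j$ be $\mathbf o$ overwritten by the first $j$ pairs, and let $\mathbf y$ be $\mathbf o^{j-1}$ with $e_j$ unselected. Then $\mathbf y$ contains the first $j-1$ pairs, so the gains of $e_j$ at $\mathbf y$ lie in $[-\theta_j,\theta_j]$. With the convention $\Delta_{e,0}f=0$,
$$f(\mathbf o^{j-1})-f(\mathbf o^j)=\Delta_{e_j,\mathbf o(e_j)}f(\mathbf y)-\Delta_{e_j,i_j}f(\mathbf y).$$
This is at most $\chi\theta_j$ if $e_j\in supp(\mathbf o)$. Otherwise it is at most $(\chi-1)\theta_j\le\chi\theta_j-\theta$. Lightness also gives $f(\mathbf o^{|\mathbf s|})\le f(\mathbf s)+\theta\,|supp(\mathbf o)\setminus supp(\mathbf s)|$. Summing,
$$f(\mathbf o)\le f(\mathbf s)+\chi\Phi+(|\mathbf o|-|\mathbf s|)\theta\le(\chi+1)\Phi+(B-|\mathbf s|)\theta.\qquad\square$$

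## C. PSTREAM Algorithm

**Proof of Lemma 4.** The case $q<\ell$ follows from Lemma 3, so let $q\ge\ell$. We have $g\pi\ge1/p_0$ and $\alpha\le g\pi$. Together with (3) and $m_0\ge B\ell$, this gives
$$\alpha\ge\frac1{2p_0},\qquad\frac{m_0}2\le\alpha w\le2m_0,\qquad\frac\pi\alpha\le\frac12,\qquad\ell^2\pi\le1,\qquad g\ge\ell^3.$$
Also $r^*\le\delta\ell/4$, so $t_{r^*}\le(1-\delta)\theta$.

*Resources.* The stage makes at most $2^{r^*+1}+r^*\le5\ell p_0$ passes. It holds $\mathbf s$, one sample, $H$ and one cover draw, which is at most $10m_0$ elements. Each use of Lemma 1 costs $\tilde O(k\alpha w\Gamma)=\tilde O(km_0\Gamma)$. There are $\tilde O(Cp_0)$ uses, and $Cp_0m_0\le n+w=\tilde O(n)$. The calls to SWEEP cost $\tilde O(nk\Gamma)$ in total.

W.h.p. the samples and cover draws pass their size checks. In particular $(\pi/\alpha)|Y|\le2q$, as Lemma 1 requires.

*A sample represents its window.* Consider an epoch $r\ge1$, whose $2^r$ testing passes leave $\mathbf s$ unchanged. Let $X$ be the unselected part of a window. Define $\mu_{e,i}$ using $\mathbf R(\pi)$ on $X$, and $\mu^Y_{e,i}$ using $\mathbf R(\pi/\alpha)$ on the sample $Y$.

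We may generate $Y$ as the union of the supports of $g$ independent copies $\mathbf R^1,\dots,\mathbf R^g$ of $\mathbf R(\pi)$. Given $Y$, each copy is distributed as $\mathbf R(\pi/\alpha)$ on $Y$. Hence
$$\mu^Y_{e,i}=\mathrm E\Big[\frac1g\sum_{j=1}^g\Delta_{e,i}f(\mathbf s\sqcup\mathbf R^j_{-e})\ \Big|\ Y\Big].$$
The summands are independent, lie in $[-\theta,\theta]$ and have mean $\mu_{e,i}$. By Jensen's inequality, conditioning does not increase the moment generating function of their average. The bound of Hoeffding (1963) thus applies:
$$\Pr\big[|\mu^Y_{e,i}-\mu_{e,i}|>\theta/\ell\big]\le2e^{-g/(2\ell^2)}\le2e^{-\ell/2}.$$

*Sampled elements become light.* Toss the sampling coins for selected elements too, and let $V_r$ be the set of elements sampled in epoch $r$. It contains each element independently with probability $\alpha_r=1-(1-\alpha)^{2^r}$. We show that $V_r$ is $t_r$-light after epoch $r$.

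For $r=0$, and for the elements of $H$, this follows from Lemma 3. Any other unselected $e\in V_r$ has all its estimates at most $t_{r-1}+\theta/\ell$. Hence $\mu_{e,i}\le t_{r-1}+3\theta/\ell=t_r-\theta/\ell$ for every $i$. By Lemma 2, the cover step of its window makes $e$ $t_r$-light. The cover steps of other windows have disjoint supports and can only lower its gains.

*The set $H$ stays small.* For a feasible $\mathbf x$, let $J_r(\mathbf x)$ be the set of elements that are not $t_r$-light at $\mathbf x$. If $\alpha_r|J_r(\mathbf x)|\ge B\ell$, then $V_r$ misses $J_r(\mathbf x)$ with probability at most $e^{-B\ell}$. There are at most $(nk+1)^B$ feasible $k$-sets, so w.h.p. this happens for none of them. After epoch $r$, the set $V_r$ does miss $J_r(\mathbf s)$. Therefore $\alpha_r|J_r(\mathbf s)|<B\ell$.

An element put into $H$ in epoch $r+1$ has $\Delta_{e,i}f(\mathbf s)\ge\mu^Y_{e,i}>t_r$ for some $i$. So $H\subseteq V_{r+1}\cap J_r(\mathbf s)$. The set $V_{r+1}$ is independent of $\mathbf s$, and $\alpha_{r+1}\le2\alpha_r$. This intersection thus has mean size at most $2B\ell$, and w.h.p. size at most $4B\ell$.

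Finally, $1-\alpha_{r^*}\le e^{-\ell/2}$. So w.h.p. $V_{r^*}=V$, and all of $V$ ends $t_{r^*}$-light. □

## D. Algorithm for Large Ratios

**Proposition 2.** Let $f$ be monotone, $\sigma\le1$, and let $\rho\le B$ be a positive integer with $n\ge B\rho^2$. There is a one-pass algorithm with memory $O(B\log(2B))$, ratio $O(\rho)$, and $\tilde O(nk(1+\sigma^2B^2/\rho^4))$ expected queries.

*Proof.* Take $\delta=1/20$. Estimate every $f(\langle e,i\rangle)$ within a factor $1\pm\frac12$ on arrival. Store the pair with the largest estimate $M$, and keep a run for each power of two $v\in[M/4,\,8BM]$.

Retain each element independently with probability $1/\rho$. Group the retained elements into consecutive **bundles** of size $\rho$, of which the last may be smaller. A run sets $\tau=v/(8B)$ and estimates values within a factor $1\pm\zeta$, where $\zeta=\rho/(200B)$. It builds two solutions.

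1. For each completed bundle and each label, it estimates the gain of adding the whole bundle to $\mathbf s$ with that label. If some estimate is at least $\tau$, it makes one such addition. It stops adding after $\lfloor B/\rho\rfloor$ bundles.
2. If the run is live at the end of the stream, it scans $supp(\mathbf s)$ and builds $\mathbf s'$ from $\mathbf 0$. An element is added with its best estimated label if that estimated gain is at least $\tau$.

The output is the best of these solutions and the stored pair, judged within a factor $1\pm\frac12$.

There are $O(\log(2B))$ live runs, and each holds at most $B$ elements. The expected number of $\zeta$-accurate estimates is $\tilde O(nk/\rho^2+kB)=\tilde O(nk/\rho^2)$. Each costs $\tilde O(1+\sigma^2B^2/\rho^2)$ queries. The other estimates cost $\tilde O(nk)$. This gives the resource bounds.

Consider the run with $f(\mathbf o)/2<v\le f(\mathbf o)$, and assume that all estimates are accurate. As in Theorem 1, this run survives, and the pairs in the bundles it missed have value below $2\tau$. We are done if some pair has value at least $f(\mathbf o)/(16\rho)$, or if $\max\{f(\mathbf s),f(\mathbf s')\}\ge v/\rho$. Assume neither holds.

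A gain $\gamma$ is then estimated with error at most $\zeta(2v/\rho+\gamma)\le(\tau+\gamma)/10$. So rejected gains are below $2\tau$ and accepted gains are at least $\tau/2$. In step 2, an accepted label gains at least half as much as any other label. If step 1 stops adding, then $f(\mathbf s)\ge\lfloor B/\rho\rfloor\tau/2\ge v/(32\rho)$, and we are done. Assume it does not.

Order the pairs of $\mathbf o$, and let $\gamma_e$ be the gain of $\langle e,\mathbf o(e)\rangle$ over its predecessors, so that $\sum_e\gamma_e=f(\mathbf o)$. Let $\mathbf x$ be the restriction of $\mathbf o$ to the retained elements with $\gamma_e>2\tau$. Split it into $\mathbf x_1$, inside $supp(\mathbf s)$, and $\mathbf x_2$, outside.

By monotonicity, every element of a rejected bundle is $2\tau$-light. So $f(\mathbf x_2)\le f(\mathbf s)+2\tau|\mathbf x_2|$. Next, overwrite $\mathbf x_1$ by $\mathbf s'$ as in Claim 2. Each step loses at most twice the gain of the added pair, so $f(\mathbf x_1)\le3f(\mathbf s')+2\tau|\mathbf x_1|$. By (1),
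$$Z:=\sum_{e\in supp(\mathbf x)}(\gamma_e-2\tau)\le f(\mathbf x_1)+f(\mathbf x_2)-2\tau|\mathbf x|\le f(\mathbf s)+3f(\mathbf s').$$

Over the retention coins, $Z$ is a sum of independent variables in $[0,f(\mathbf o)/(16\rho)]$, with
$$\mathrm E Z\ge\frac{f(\mathbf o)-2\tau B}{\rho}\ge\frac{3f(\mathbf o)}{4\rho}.$$
Hence $\mathrm{Var}\,Z\le(\mathrm EZ)^2/12$, and Chebyshev's inequality gives $Z\ge\mathrm EZ/2$ with probability at least $2/3$. Combining the cases, the output has value $\Omega(f(\mathbf o)/\rho)$ with probability at least $2/3-\delta$. □
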